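# Sample size for Bayesian selection of permutation symmetries on a homogeneous graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graczyk, Ishi and Kołodziejek select the symmetry group of a Gaussian model on a known homogeneous graph by combining a uniform prior on the candidates with the Diaconis–Ylvisaker prior. We determine how many observations this rule needs as the number $p$ of variables grows. The hyperparameters $\delta$ and $D=dI_p$ are fixed. The true precision matrix has eigenvalues bounded above and below, and is polynomially separated from the models that do not contain it. The worst-case sample size is then $p^{\Theta(p)}$. Among graphs whose classes of twin vertices have size $o(p)$, it is $p^{(2+o(1))p}$, and the lower bound holds already for independent standard normal variables. If the prior is uniform on subgroups instead of distinct models, posterior concentration on the true model can require $\exp(p^{2-o(1)})$ observations. For $m$ triangles with a common vertex and identity covariance, we find a sharp threshold at $e^{(1+o(1))m/\pi}$.

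**Keywords:** Colored graphical models; Permutation symmetry; Diaconis–Ylvisaker conjugate prior; Selection consistency; Enumeration of permutation groups

## 1. Introduction

Let $\mathcal G$ be a graph on $\mathcal V=\{1,\dots,p\}$. A Gaussian law $\mathrm N(0,\Sigma)$ is Markov with respect to $\mathcal G$ when $K=\Sigma^{-1}$ vanishes at the non-edges. The RCOP models of Højsgaard and Lauritzen [1] require in addition that $K$ be invariant under a subgroup $\Gamma\subset\mathrm{Aut}(\mathcal G)$. The graph is *homogeneous* if it has no induced path or cycle on four vertices. For such graphs, Graczyk, Ishi and Kołodziejek [2] computed the normalizing constant of the Diaconis–Ylvisaker prior. They proposed to put a uniform prior on the subgroups and to select one of highest posterior probability. Complete graphs had been treated in [3], and exact constants are now known for all decomposable RCOP models [4].

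These formulas give every candidate an exact score. We ask how large the sample must be for the best score to identify the true symmetry. We know of no earlier bound for this rule in growing dimension. The worst-case answer is superexponential: for graphs without very large classes of twin vertices, it is $(p!)^{2+o(1)}$. Better formulas or faster searches cannot remove this limitation, since it concerns the exact maximizer of the exact score.

The underlying multiplicity effect is familiar from variable and graph selection, see Chen and Chen [5], Foygel and Drton [6], and Scott and Berger [7]. An unnecessary parameter costs a factor of about $n^{-1/2}$, which can be offset by choosing the best of many candidates. In those problems a model has polynomially many one-parameter extensions. A symmetry model can have $p^{(1-o(1))p}$ of them. Our lower bound shows that they are diverse enough to produce the full effect, and our upper bound rests on counting orbits of edges.

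In the example of [2], ten subgroups give seven models, and the authors merge the repetitions. We also show that, on large graphs, this step changes the behavior of the posterior substantially.

## 2. Main results

We write $\langle x,y\rangle=\operatorname{tr}xy$ and $|x|=\langle x,x\rangle^{1/2}$ on $\mathrm{Sym}(p,\mathbb R)$. For $\Gamma\subset\mathrm{Aut}(\mathcal G)$, let $\mathcal Z_{\mathcal G}^\Gamma$ be the space of $\Gamma$-invariant symmetric matrices vanishing at the non-edges. We call these spaces *models*. The indicator matrices of the $\Gamma$-orbits of vertices and edges form a basis of $\mathcal Z_{\mathcal G}^\Gamma$. For a model $\mathcal Z$ with positive definite cone $\mathcal P_{\mathcal Z}$, put
$$F_{\mathcal Z}(\alpha,y)=\int_{\mathcal P_{\mathcal Z}}(\det x)^\alpha e^{-\langle x,y\rangle}\,dx,$$
where $dx$ is the Euclidean measure.

Fix $\delta>2$ and $d>0$, and let $D=dI_p$, as in the numerical example of [2]. Let $Z_1,\dots,Z_n$ be independent with law $\mathrm N(0,K^{-1})$, where $K$ vanishes at the non-edges. Put $S=\sum_iZ_iZ_i^\top$ and $\alpha_n=(\delta+n-2)/2$. Up to a common factor, the marginal likelihood of $\mathcal Z$ is
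$$M(\mathcal Z)=\frac{F_{\mathcal Z}(\alpha_n,(D+S)/2)}{F_{\mathcal Z}(\alpha_0,D/2)}.$$

Let $\Gamma_0$ be the stabilizer of $K$ in $\mathrm{Aut}(\mathcal G)$. The *true model* $\mathcal Z_0=\mathcal Z_{\mathcal G}^{\Gamma_0}$ is contained in every model that contains $K$. We write $B(\mathcal Z)=M(\mathcal Z)/M(\mathcal Z_0)$ for the Bayes factor.

The uniform prior on models gives the posterior $\Pi(\mathcal Z)\propto M(\mathcal Z)$. The uniform prior on subgroups gives $\Pi^{\rm gr}(\mathcal Z)\propto\mu(\mathcal Z)M(\mathcal Z)$, where $\mu(\mathcal Z)$ is the number of subgroups defining $\mathcal Z$. A subgroup has highest posterior probability exactly when its model maximizes $M$. We therefore say that *selection succeeds* if $\mathcal Z_0$ is the unique maximizer of $M$.

Throughout, $\mathcal G$ is homogeneous, and $\mathcal G$, $K$, $n$ vary as $p\to\infty$. "With high probability" means with probability tending to one. We make two standing assumptions, with a fixed $\kappa\ge1$:

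- **(A1)** The eigenvalues of $K$ lie in $[\kappa^{-1},\kappa]$.
- **(A2)** Every model not containing $K$ is at distance at least $p^{-\kappa}$ from $K$.

Both hold for $K=I_p$, which belongs to every model.

Let $N[i]$ be the closed neighborhood of a vertex $i$. Vertices $i$ and $j$ are *twins* if $N[i]=N[j]$. The twin classes are cliques, and $s(\mathcal G)$ denotes the size of the largest one.

**Theorem 1.** *There is an absolute constant $C$ such that, if*
$$\log n\ge 2p\log p+C\bigl(p+s(\mathcal G)\log p\bigr),$$
*then $\Pi(\mathcal Z_0)\to1$ in probability. In particular, selection succeeds with high probability.*

**Theorem 2.** *Fix an integer $\ell\ge2$ and $\varepsilon>0$. Let $T_1,\dots,T_m$ be a $\Gamma_0$-orbit of twin classes of size $s$, where $\ell$ divides $s$ and $s\to\infty$. Suppose that $\Gamma_0$ contains the symmetric group of each $T_j$. If*
$$0\le\log n\le\Bigl(2-\frac2\ell-\varepsilon\Bigr)ms\log s,$$
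*then $\max_{\mathcal Z}B(\mathcal Z)\to\infty$ in probability. In particular, selection fails with high probability, and $\Pi(\mathcal Z_0)\to0$ in probability.*

**Corollary 3.** *Let $\varepsilon>0$.*

(i) *Selection succeeds with high probability if $n\ge p^{C'p}$, where $C'$ is an absolute constant. If $s(\mathcal G)=o(p)$, then $n\ge p^{(2+\varepsilon)p}$ suffices.*

(ii) *There are connected homogeneous graphs, one for each large $p$, with $s(\mathcal G)=o(p)$, on which selection fails with high probability for $K=I_p$ whenever $1\le n\le p^{(2-\varepsilon)p}$.*

*Proof.* Part (i) follows from Theorem 1. For (ii), let $s$ be the largest power of two not exceeding $p/\log p$, and let $m=\lfloor(p-1)/s\rfloor$. Take $m$ disjoint cliques of size $s$, and join each of the remaining $p-ms\le s$ vertices to every other vertex. This graph is homogeneous, $s(\mathcal G)=s$, and $ms\log s\sim p\log p$. Apply Theorem 2 with $\ell$ a sufficiently large fixed power of two. ∎

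If the repetitions are kept, the posterior can concentrate much later.

**Theorem 4.** (i) *If $\varepsilon>0$ and $n\ge2^{(1/8+\varepsilon)p^2}$, then $\Pi^{\rm gr}(\mathcal Z_0)\to1$ in probability.*

(ii) *There is an absolute constant $c>0$ with the following property. Let $\mathcal G$ be complete, let $p$ be a power of two, and let $\Gamma_0=\mathfrak S_p$. If $1\le n\le\exp(cp^2/\log^4p)$, then $\Pi^{\rm gr}(\mathcal Z_0)\to0$ in probability.*

These lower bounds come from the uniform prior, and a multiplicity correction in the manner of [5–7] removes them.

**Proposition 5.** *Give each model a prior weight proportional to $p^{-C''p\dim\mathcal Z}$, where $C''$ is a sufficiently large absolute constant. If $n\ge p^{4\kappa+20}$, the posterior probability of $\mathcal Z_0$ tends to one in probability.*

The exponent in Proposition 5 is not optimized. We do not determine the best constant in Corollary 3 when $s(\mathcal G)$ is proportional to $p$, nor the power of the logarithm in Theorem 4.

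## 3. Approximation of Bayes factors

In this section, implied constants may depend on $\delta$, $d$ and $\kappa$.

**Lemma 6.** *Let $\mathcal Y\subset\mathcal Z$ be models with $k=\dim\mathcal Z-\dim\mathcal Y\ge1$. For $\alpha\ge0$, positive definite $y$ and $t>0$,*
$$\frac{F_{\mathcal Z}(\alpha,y)}{F_{\mathcal Y}(\alpha,y)}\ge\frac{e^{-2}}{(p\operatorname{tr}y)^k},\qquad
\frac{F_{\mathcal Z}(\alpha,tI_p)}{F_{\mathcal Y}(\alpha,tI_p)}\le\Bigl(\frac{2(p\alpha+p^2)}{t}\Bigr)^k.$$

*Proof.* Since $k\le p^2$, the unit ball of $\mathbb R^k$ has volume between $p^{-k}$ and $2^k$.

For the first inequality put $\eta=1/\operatorname{tr}y$. Integrate only over $x=x_0+\eta I_p+v$, where $x_0\in\mathcal P_{\mathcal Y}$, $v\in\mathcal Z\cap\mathcal Y^\perp$ and $|v|\le\eta$. We have $x_0\preceq x\preceq x_0+2\eta I_p$, so the integrand at $x$ is at least $e^{-2}$ times the integrand at $x_0$.

For the second, decompose $x\in\mathcal P_{\mathcal Z}$ orthogonally as $x_0+v$ with $x_0\in\mathcal Y$. The matrix $x_0$ is the average of $x$ over a group defining $\mathcal Y$. Hence it is positive definite, has the same trace as $x$, and satisfies $\det x_0\ge\det x$. Also $|v|\le|x|\le\operatorname{tr}x_0$. Therefore
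$$F_{\mathcal Z}(\alpha,tI_p)\le2^k(-\partial_t)^kF_{\mathcal Y}(\alpha,tI_p).$$
It remains to note that $F_{\mathcal Y}(\alpha,tI_p)$ is proportional to $t^{-p\alpha-\dim\mathcal Y}$. ∎

In particular,
$$\log\frac{F_{\mathcal Z}(\alpha_0,D/2)}{F_{\mathcal Y}(\alpha_0,D/2)}=O(k\log p).\tag{1}$$

Put
$$g=\frac{K^{1/2}SK^{1/2}-nI_p}{\sqrt{2n}}.$$
We use a theorem of Bubeck, Ding, Eldan and Rácz [8, Theorem 4], obtained independently by Jiang and Li [9].

**(G)** *If $n/p^3\to\infty$, the total variation distance between the law of $g$ and the standard Gaussian law on $(\mathrm{Sym}(p,\mathbb R),\langle\cdot,\cdot\rangle)$ tends to zero.*

For $\mathcal Z\supsetneq\mathcal Z_0$, put $k(\mathcal Z)=\dim\mathcal Z-\dim\mathcal Z_0$. Let $Q_{\mathcal Z}$ be the orthogonal projection onto the orthogonal complement of $K^{-1/2}\mathcal Z_0K^{-1/2}$ in $K^{-1/2}\mathcal ZK^{-1/2}$. The next lemma is Laplace's method, made uniform over all models.

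**Lemma 7.** *Let $p$ be large, $n\ge p^{4\kappa+20}$ and $|g|\le p^2$. Then, uniformly in $\mathcal Z\supsetneq\mathcal Z_0$,*
$$2\log B(\mathcal Z)=|Q_{\mathcal Z}g|^2-k(\mathcal Z)\log n+O\bigl(k(\mathcal Z)\log p\bigr).\tag{2}$$
*Every model not containing $K$ satisfies $B(\mathcal Z)\le e^{-p^4}$.*

*Proof.* Write $\alpha=\alpha_n$ and substitute $x=K+\alpha^{-1/2}K^{1/2}wK^{1/2}$. Up to a factor independent of the model, the integrand of $F_{\mathcal Z}(\alpha,(D+S)/2)$ becomes $e^{f(w)}$, where
$$f(w)=\alpha\log\det\Bigl(I_p+\frac w{\sqrt\alpha}\Bigr)-\sqrt\alpha\operatorname{tr}w-\langle w,h\rangle,\qquad
h=\frac{K^{1/2}(D+S)K^{1/2}-2\alpha I_p}{2\sqrt\alpha}.$$
We set $f=-\infty$ where $x$ is not positive definite. Note that $|h-g|=O(p^2/\sqrt n)$.

Let $R=p^3$ and $f_0(w)=-|w|^2/2-\langle w,g\rangle$. For $|w|\le R$, Taylor's formula gives
$$|f(w)-f_0(w)|\le R^3/\sqrt\alpha+R|h-g|=o(1).$$
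Both $f$ and $f_0$ are concave, vanish at $0$, and are at most $-R^2/4$ on the sphere $|w|=R$. So both are at most $-R|w|/4$ outside that sphere. Over an affine subspace $L$ of dimension $N\le p^2$, the integral of $e^{-R|w|/8}$ is at most $(16\sqrt N/R)^N\le1$. Hence, for $\rho\ge R$,
$$\int_{L\cap\{|w|\ge\rho\}}\max(e^f,e^{f_0})\,dw\le e^{-R\rho/8}.\tag{3}$$

If $K\in\mathcal Z$, then $w$ ranges over the linear space $L=K^{-1/2}\mathcal ZK^{-1/2}$. Writing $g_L$ for the projection of $g$ onto $L$, we obtain
$$\int_Le^f\,dw=(1+o(1))(2\pi)^{N/2}e^{|g_L|^2/2}.$$
The map $w\mapsto K^{1/2}wK^{1/2}$ and its inverse have norm at most $\kappa$, and so do the maps they induce on quotient spaces. The Jacobians for $\mathcal Z$ and $\mathcal Z_0$ therefore have ratio $\alpha^{-k/2}e^{O(k)}$, where $k=k(\mathcal Z)$. Together with (1), this proves (2).

If $K\notin\mathcal Z$, then (A2) gives $|w|\ge\sqrt\alpha\,p^{-\kappa}/\kappa\ge n^{1/4}\ge R$ on the whole domain of integration. The ratio of the Jacobians is $e^{O(p^2\log n)}$. The ratio of the prior constants is $e^{O(p^2\log p)}$, as we see by using (1) to compare both models with the model of the trivial group. By (3),
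$$\log B(\mathcal Z)\le-p^3n^{1/4}/8+O(p^2\log n)\le-p^4.\qquad∎$$

Since $\mathbb E|g|^2=p(p+1)/2$, the condition $|g|\le p^2$ holds with high probability.

**Lemma 8.** *There is a constant $C_1=C_1(\delta,d,\kappa)$ with the following property. Let $\lambda(\mathcal Z)$ be prior weights with $\lambda(\mathcal Z_0)=1$ and $\sum_{\mathcal Z}\lambda(\mathcal Z)=o(e^{p^4})$. If $n\ge p^{4\kappa+20}$ and*
$$\sum_{\mathcal Z\supsetneq\mathcal Z_0}\lambda(\mathcal Z)\Bigl(\frac{p^{C_1}}{\sqrt n}\Bigr)^{k(\mathcal Z)}\longrightarrow0,\tag{4}$$
*then the posterior probability of $\mathcal Z_0$ tends to one in probability.*

*Proof.* By Lemma 7, the models not containing $K$ contribute $o(1)$ to $\sum\lambda(\mathcal Z)B(\mathcal Z)$ with high probability. For the other models use (2), and take $g$ to be standard Gaussian by (G). With $k=k(\mathcal Z)$,
$$\mathbb E\bigl[e^{|Q_{\mathcal Z}g|^2/2};\,|g|\le p^2\bigr]\le(2\pi)^{-k/2}\operatorname{vol}\{v\in\mathbb R^k:|v|\le p^2\}\le p^{2k}.$$
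For a suitable $C_1$, Markov's inequality and (4) now give $\sum_{\mathcal Z\ne\mathcal Z_0}\lambda(\mathcal Z)B(\mathcal Z)\to0$ in probability. ∎

## 4. Counting of orbits

We need three results on finite groups:

- Every finite group is generated by a solvable subgroup and one further element (Aschbacher and Guralnick [10]).
- A solvable subgroup of $\mathfrak S_t$ has order at most $24^{(t-1)/3}$ (Dixon [11]).
- The group $\mathfrak S_t$ has $2^{O(t)}$ conjugacy classes of maximal solvable subgroups (Pyber [12]).

Combining them to count groups is a method of Pyber. For the related enumeration of minimally transitive groups and vertex-transitive graphs, see Xia and Zheng [13].

**Lemma 9.** *Let $T$ be a set of size $t\le p$, where $p\ge2$. Consider the families of at most $p^2$ subsets of $T$ that form a single orbit of some permutation group on $T$. There are $p^{O(t)}$ such families, with an absolute implied constant.*

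*Proof.* Let $\mathcal F$ be such an orbit of $H=\langle H_1,\tau\rangle$, where $H_1$ is solvable. We first find a subgroup $H_2\subset H_1$ with $O(\log p)$ generators and the same orbits on $\mathcal F$ as $H_1$.

Start with the trivial group $H_2$, and let $u$ count the $H_2$-orbits on $\mathcal F$ that are not $H_1$-orbits. At least $u/2$ of them occupy at most half of their $H_1$-orbit. If we adjoin a uniform random element of $H_1$, each of these merges with another orbit with probability at least $1/2$. Some element therefore makes at least $u/4$ orbits take part in a merger, and this decreases $u$ by at least $u/8$. Initially $u\le p^2$, so $O(\log p)$ steps suffice.

The group $\langle H_2,\tau\rangle$ is transitive on $\mathcal F$. Thus $\mathcal F$ is determined by one of its members, by $\tau$, and by $O(\log p)$ elements of a maximal solvable subgroup of $\mathfrak S_t$. The number of choices is at most
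$$2^t\cdot t!\cdot\bigl(2^{O(t)}t!\bigr)\cdot24^{O(t\log p)}=p^{O(t)}.\qquad∎$$

On a homogeneous graph, Lemma 9 is needed for only one twin class. This is what gives the sharp leading constant.

**Lemma 10.** *Let $\Omega$ be the number of sets of vertices or of edges that are orbits of subgroups of $\mathrm{Aut}(\mathcal G)$. Then, with an absolute implied constant,*
$$\log\Omega\le p\log p+O\bigl(p+s(\mathcal G)\log p\bigr).$$

*Proof.* There are at most $2^p$ orbits of vertices. Let $\mathcal O$ be the orbit of an edge $\{a,b\}$ under a group $\Gamma$. The sets $N[a]$ and $N[b]$ are nested, since otherwise there is an induced path or cycle on four vertices. Assume $N[a]\subset N[b]$.

Let $T_1,\dots,T_m$ be the images under $\Gamma$ of the twin class of $b$, ordered by their least elements. Let $V$ be their union, which determines them. Choose $\sigma_j\in\Gamma$ with $\sigma_jT_1=T_j$. There are at most $(|T_1|!)^m\le p^{|V|}$ possibilities for the restrictions of the $\sigma_j$ to $T_1$.

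Suppose first that $a$ and $b$ are twins. The edges of $\mathcal O$ inside $T_1$ form one orbit $\mathcal F$ of the stabilizer of $T_1$, and $\mathcal O=\bigcup_j\sigma_j\mathcal F$. By Lemma 9, there are at most $2^pp^pp^{O(s(\mathcal G))}$ such sets $\mathcal O$.

Suppose next that $N[a]\ne N[b]$. The orbit $A$ of $a$ is disjoint from $V$, because its vertices have smaller degree. For $a'\in A$, let $\mathcal O(a')$ be the set of vertices joined to $a'$ by an edge of $\mathcal O$. If $b',b''\in\mathcal O(a')$, then $b'\in N[a']\subset N[b'']$. So $N[b']$ and $N[b'']$ are nested and of equal size, and hence equal. Thus $\mathcal O(a')$ lies in a single $T_j$.

The sets $\mathcal O(a')$ contained in $T_1$ therefore form one orbit $\mathcal F$ of the stabilizer of $T_1$. The family $\bigcup_j\sigma_j\mathcal F$ consists of all the sets $\mathcal O(a')$, so it has at most $p$ members. Once $A$ and this family are known, the map $a'\mapsto\mathcal O(a')$ can be chosen in at most $p^{|A|}$ ways. Since $|A|+|V|\le p$, there are at most $4^pp^pp^{O(s(\mathcal G))}$ possibilities for $\mathcal O$. ∎

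*Proof of Theorem 1 and Proposition 5.* A model $\mathcal Z\supset\mathcal Z_0$ with $k(\mathcal Z)=k$ is spanned by $\mathcal Z_0$ and $k$ indicator matrices of orbits. So there are at most $\Omega^k$ such models. The total number of models is at most $p^{2p^2}$, since each is given by a partition of the vertices and edges.

For $\lambda=1$, the sum in (4) is at most $\sum_{k\ge1}(\Omega p^{C_1}/\sqrt n)^k$. By Lemma 10, it tends to zero under the hypothesis of Theorem 1.

For the weights of Proposition 5, we have $\lambda\le p^{C''p^3}$, and the sum in (4) is at most $\sum_{k\ge1}(\Omega p^{C_1-C''p})^k$. It tends to zero when $C''$ is large. In both cases Lemma 8 applies. ∎

## 5. Splitting of twin classes

We now prove Theorem 2. Put $V=T_1\cup\dots\cup T_m$ and $b=|V|=ms$. Constants in this section may also depend on $\ell$.

**The competing models.** Let $P$ be the orthogonal projection onto the vectors supported on $V$ whose sum over each $T_j$ is zero. Its rank is $\nu=m(s-1)$, and $P\in\mathcal Z_0$.

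Let $x\in\mathcal Z_0$, and let $i,i'$ be distinct vertices of one $T_j$. Invariance gives $x(e_i-e_{i'})=(x_{ii}-x_{ii'})(e_i-e_{i'})$, with a scalar that does not depend on $i,i',j$. Hence
$$\mathcal Z_0=\mathcal Z'\oplus\mathbb RP,\qquad\mathcal Z'=\{x\in\mathcal Z_0:xP=0\}.$$

Let $\mathcal C$ be a partition of $V$ into cells of size $\ell$, each inside some $T_j$. Let $\mathcal Z_{\mathcal C}$ be the model of its stabilizer in $\Gamma_0$. Any element of $\Gamma_0$ can be composed with permutations of the $T_j$ so as to preserve $\mathcal C$. In doing so, we may keep the image of one chosen vertex in each $T_j$. We may instead keep the image of a pair inside one $T_j$, provided that the pair and its image both lie in cells, or neither does.

Thus the stabilizer has the same orbits of vertices and edges as $\Gamma_0$, with one exception. The edges inside the $T_j$ split into those within cells and those between cells.

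Let $P_2$ project onto the vectors supported on $V$ with zero sum over each cell, and let $P_1=P-P_2$. We have shown that
$$\mathcal Z_{\mathcal C}=\mathcal Z'\oplus\mathbb RP_1\oplus\mathbb RP_2.$$
The ranks of $P_1$ and $P_2$ are $\nu_1=b/\ell-m$ and $\nu_2=b-b/\ell$. Put $\theta=\nu_1/\nu$, so that $\theta\to1/\ell$.

**The exact Bayes factor.** The integrals $F_{\mathcal Z_{\mathcal C}}$ and $F_{\mathcal Z_0}$ factor along these decompositions. Writing $z!$ for the gamma function at $z+1$, and $\vartheta=\langle P_1,y\rangle/\langle P,y\rangle$, we get
$$\frac{F_{\mathcal Z_{\mathcal C}}(\alpha,y)}{F_{\mathcal Z_0}(\alpha,y)}
=\sqrt{\frac{\nu_1\nu_2}{\nu}}\;\frac{(\nu_1\alpha)!\,(\nu_2\alpha)!}{(\nu\alpha)!}\;
\frac{\vartheta^{-\nu_1\alpha-1}(1-\vartheta)^{-\nu_2\alpha-1}}{\langle P,y\rangle}.$$
By Stirling's formula, uniformly in $\alpha\ge\alpha_0$, this is asymptotic to
$$\frac{\nu\sqrt{2\pi\alpha}}{\langle P,y\rangle}\,\frac{\theta(1-\theta)}{\vartheta(1-\vartheta)}\,e^{\nu\alpha J(\vartheta)},\qquad
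J(\vartheta)=\theta\log\frac\theta\vartheta+(1-\theta)\log\frac{1-\theta}{1-\vartheta}.$$
For $(\alpha,y)=(\alpha_0,D/2)$ we have $\vartheta=\theta$, and the expression is a constant.

By (A1), $K^{-1}P=\sigma^2P$ with $\sigma^2\in[\kappa^{-1},\kappa]$. The Bayes factors above depend only on the vectors $PZ_i$. We may therefore replace $S$ by $\sigma^2W$, where $W$ is the Gram matrix of independent standard Gaussian vectors $X^i\in\mathbb R^n$, $i\in V$. Since $\langle P,W\rangle/(n\nu)\to1$ in probability, with high probability we have, for all $\mathcal C$,
$$2\log B(\mathcal Z_{\mathcal C})\ge n\nu J(\vartheta_{\mathcal C})-\log n-O(1),\qquad
\vartheta_{\mathcal C}-\theta=\frac{\sigma^2\langle P_1-\theta P,W\rangle}{d\nu+\sigma^2\langle P,W\rangle}.\tag{5}$$

Let $E_{\mathcal C}$ be the sum of $W_{ij}$ over the pairs $i<j$ lying in a common cell. Then
$$\langle P_1-\theta P,W\rangle=\frac2\ell E_{\mathcal C}+E',\tag{6}$$
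where $E'$ does not depend on $\mathcal C$. For a fixed partition $\mathcal C_0$, both the left side and $E_{\mathcal C_0}$ have mean zero and variance $O(nb)$. Hence $E'$ and $E_{\mathcal C_0}$ are $O(\sqrt{nb})$ in probability. It remains to find a partition with large $E_{\mathcal C}$.

**The case $n\le b^4$.** Group the cells of $\mathcal C_0$ into at least $b/(3\ell)$ disjoint pairs, each inside one $T_j$. Write a pair as $A\cup\{a\}$, $A'\cup\{a'\}$. Exchanging $a$ and $a'$ changes $E_{\mathcal C_0}$ by
$$\Delta=(X^{a'}-X^a)^\top\Bigl(\sum_{i\in A}X^i-\sum_{i\in A'}X^i\Bigr).$$
The two factors are independent Gaussian vectors. Thus $\mathbb E\max(\Delta,0)\ge c_1\sqrt n$ for some $c_1>0$, and $\mathbb E\Delta^2=4(\ell-1)n$. Different pairs give independent variables.

Make all the exchanges with $\Delta>0$. By Chebyshev's inequality, the resulting partition has $E_{\mathcal C}\ge c_2b\sqrt n$ with high probability. By (5) and (6), $\vartheta_{\mathcal C}-\theta\ge c_3/\sqrt n$. Pinsker's inequality $J(\vartheta)\ge2(\vartheta-\theta)^2$ now gives
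$$2\log B(\mathcal Z_{\mathcal C})\ge c_4b-4\log b-O(1)\longrightarrow\infty.$$

**The case $n>b^4$.** By (G), applied in dimension $b$, we may treat the $W_{ij}/\sqrt n$, $i<j$, as independent standard normal variables. Fix $0<\eta<\min(4,\varepsilon)/\ell$, and put
$$u=\sqrt{(4/\ell-\eta)\log s}.$$
In each $T_j$, the pairs whose entry of $W$ exceeds $u\sqrt n$ form a binomial random graph with edge probability $s^{-2/\ell+\eta/2+o(1)}$.

We use the theorem of Johansson, Kahn and Vu [14]. If $\ell$ divides $s$ and the edge probability divided by $s^{-2/\ell}(\log s)^{1/\binom\ell2}$ tends to infinity, then with high probability the vertices can be partitioned into cliques of size $\ell$.

Take such a partition in each $T_j$ that has one, and keep $\mathcal C_0$ in the others. The proportion of exceptional classes tends to zero in probability. The absolute contributions of $\mathcal C_0$, summed over all classes, have expectation $O(m\sqrt{ns})=o(b\sqrt n)$. Therefore, with high probability,
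$$E_{\mathcal C}\ge(1-o(1))\frac b\ell\binom\ell2u\sqrt n,\qquad
\vartheta_{\mathcal C}-\theta\ge(1-o(1))\frac{\ell-1}{\ell}\,\frac u{\sqrt n}.$$
The function $J$ increases on $[\theta,1)$, and $J(\theta+t)\sim t^2/(2\theta(1-\theta))$ as $t\to0$. Since $\nu\sim b$ and $\theta(1-\theta)\to(\ell-1)/\ell^2$, for large $s$ we obtain
$$n\nu J(\vartheta_{\mathcal C})\ge(1-o(1))\frac{\ell-1}2\,bu^2\ge\Bigl(2-\frac2\ell-\frac\varepsilon2\Bigr)b\log s.$$
By (5), $2\log B(\mathcal Z_{\mathcal C})\ge(\varepsilon/2)b\log s-O(1)$. This proves Theorem 2. ∎

## 6. Subgroups with a common model

*Proof of Theorem 4* (i). Roney-Dougal and Tracey [15, Theorem 1] proved that $\mathfrak S_p$ has at most $2^{p^2/16+O(p^{3/2})}$ subgroups. Apply Lemma 8 with $\lambda(\mathcal Z)=\mu(\mathcal Z)/\mu(\mathcal Z_0)$. The sum in (4) is at most $2^{p^2/16+O(p^{3/2})}p^{C_1}/\sqrt n$, which tends to zero. ∎

For (ii) we construct many subgroups with one common model of small dimension. The use of a wide layer of a permutation module to build transitive groups goes back to Kovács and Newman [16]. Here the groups must also have very few orbits on pairs.

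*Proof of Theorem 4* (ii). Let $p=2^{r+1}$ and identify $\mathcal V$ with $\mathbb F_2^r\times\mathbb F_2$. Let $\Lambda$ be the group of all maps $\tau$ of $\mathbb F_2^r$ of the form
$$\tau(x)_i=x_i+\sum_{j<i}a_{ij}x_j+c_i.$$
The monomials $x_A=\prod_{i\in A}x_i$, $A\subset\{1,\dots,r\}$, form a basis of the functions $\mathbb F_2^r\to\mathbb F_2$. Give $x_A$ the weight $\sum_{i\in A}i$, and let $\mathcal R_v$ be the span of the monomials of weight at most $v$. If $x_A$ has weight $v$, then $x_A\circ\tau-x_A\in\mathcal R_{v-1}$. So every subspace $L$ with $\mathcal R_{v-1}\subset L\subset\mathcal R_v$ is $\Lambda$-invariant, and
$$\Gamma_L=\{(x,z)\mapsto(\tau(x),z+f(x)):\tau\in\Lambda,\ f\in L\}$$
is a group. Different subspaces give different groups.

The weight of a uniformly chosen monomial has mean $r(r+1)/4$ and variance at most $r^3/4$. By Chebyshev's inequality, for large $r$ some weight $v>r$ is shared by $N\ge2^r/(4r^{3/2})$ monomials. For this $v$ there are at least $2^{\lfloor N^2/4\rfloor}$ subspaces $L$, and all of them contain the affine functions.

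These groups have the same orbits. Each is transitive on the vertices, and on the pairs $\{(x,0),(x,1)\}$. If $x\ne x'$ first differ in coordinate $i$, then an element of $\Lambda$ and an affine $f$ carry $\{(x,z),(x',z')\}$ to $\{(0,0),(e_i,0)\}$. The index $i$ is invariant. Hence all the $\Gamma_L$ define one model $\mathcal Z_1$, with
$$k(\mathcal Z_1)=r,\qquad\log\mu(\mathcal Z_1)\ge c_5p^2/\log^3p$$
for an absolute constant $c_5>0$.

A group defining $\mathcal Z_0$ is transitive on vertices and on pairs, hence primitive. A primitive group of degree $p\ge4$ is generated by at most $\log_2p$ elements, by Holt and Roney-Dougal [17]. Thus $\log\mu(\mathcal Z_0)=O(p\log^2p)$.

Finally, $\operatorname{tr}S\le np^2$ with high probability. On this event, Lemma 6 and (1) give $\log B(\mathcal Z_1)\ge-r\log n-O(\log^2p)$ for every $n\ge1$. Therefore
$$\log\frac{\Pi^{\rm gr}(\mathcal Z_1)}{\Pi^{\rm gr}(\mathcal Z_0)}\ge\frac{c_5p^2}{\log^3p}-r\log n-O(p\log^2p).$$
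This tends to infinity when $\log n\le cp^2/\log^4p$ and $c$ is small enough. ∎

## 7. Toy example

Let $\mathcal G$ consist of $m\ge2$ triangles with a common vertex $0$, so that $p=2m+1$. For $m=2$ this is the butterfly graph of the examination marks in [2]. Its twin classes have at most two vertices, so Theorem 2 does not apply. The threshold is nevertheless exponential.

**Proposition 11.** *Let $K=I_p$, $\varepsilon>0$ and $m\to\infty$. Selection succeeds with high probability if $n\ge e^{(1+\varepsilon)m/\pi}$. It fails with high probability if $p^{24}\le n\le e^{(1-\varepsilon)m/\pi}$.*

*Proof.* Consider an orbit of triangles under a group $\Gamma$. Its outer vertices either form one orbit, or form two orbits that each meet every one of these triangles once. The first kind contributes three parameters and the second contributes five. If there are $a_1$ and $a_2$ orbits of the two kinds, the outer vertices form $r=a_1+2a_2$ orbits, and
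$$k(\mathcal Z)=3a_1+5a_2-3\ge2(r-1).\tag{7}$$
Every model other than $\mathcal Z_0$ has $r\ge2$.

Take $g$ to be standard Gaussian by (G). For an outer vertex $i$ with partner $i'$, put
$$\xi_i=(g_{ii},\,g_{i'i'},\,\sqrt2g_{0i},\,\sqrt2g_{0i'},\,\sqrt2g_{ii'})\sim\mathrm N(0,I_5).$$
Expanding in the basis of orbit indicators shows that the projection of $g$ onto $\mathcal Z$ has squared norm
$$g_{00}^2+\frac12\sum_A\frac1{|A|}\Bigl|\sum_{i\in A}\xi_i\Bigr|^2,\tag{8}$$
where $A$ runs over the $r$ orbits of outer vertices.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. If $G\sim\mathrm N(0,I_5)$ and $E$ is an event of probability $t=\Phi(z)$, then
$$|\mathbb E[G;E]|^2\le\phi(z)^2\le\frac2\pi t(1-t).$$
The first inequality holds because a half-space is extremal. The second is equivalent to $(2\Phi(z)-1)^2\le1-e^{-z^2}$, which compares the Gaussian measures of a square and its circumscribed disc.

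The empirical law of the $2m$ vectors $\xi_i$ converges in probability to $\mathrm N(0,I_5)$ in the quadratic Wasserstein distance. Couple it with $G$ and apply the Cauchy–Schwarz inequality. With high probability, uniformly over nonempty sets $A$ of outer vertices,
$$\frac1{|A|}\Bigl|\sum_{i\in A}\xi_i\Bigr|^2\le2m\Bigl(\frac2\pi\Bigl(1-\frac{|A|}{2m}\Bigr)+o(1)\Bigr).$$
By (7) and (8), every $\mathcal Z\ne\mathcal Z_0$ then satisfies
$$|Q_{\mathcal Z}g|^2\le\frac{2m}\pi(r-1)+o(mr)\le(1+o(1))\,k(\mathcal Z)\,\frac m\pi.$$
The first assertion follows from (2).

For the second, choose in each triangle the outer vertex with the larger value of $g_{ii}$. Let $\mathcal Z$ be the model of the stabilizer of the chosen set $A$. Then $k(\mathcal Z)=2$. The diagonal matrix with entries $1$ on $A$, $-1$ on the other outer vertices and $0$ at the center belongs to $\mathcal Z$ and is orthogonal to $\mathcal Z_0$. By the law of large numbers, with high probability,
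$$|Q_{\mathcal Z}g|^2\ge\frac1{2m}\Bigl(\sum_{i\in A}|g_{ii}-g_{i'i'}|\Bigr)^2=(1+o(1))\frac{2m}\pi.$$
By (2), $\log B(\mathcal Z)\ge(1-o(1))m/\pi-\log n$, which tends to infinity. ∎
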